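\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Deterministic Encoders Achieve the Zero-Error Secrecy Capacity of Finite Uncertain Wiretap Channels, at Exponential Worst-Case Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero-error code for an uncertain wiretap channel may assign several codewords to one message. The cost of forbidding this is studied for finite alphabets. It is proved that there is no cost in rate: deterministic encoders achieve the zero-error secrecy capacity. If a channel with input alphabet $\mbf A$ has a zero-error wiretap code at all, then it has a deterministic one of blocklength at most $2^{O(\abs{\mbf A}^2\log\abs{\mbf A})}$. An exponential dependence on the alphabet size is unavoidable. For every $K\geq3$ there is a channel with $8K$ inputs which has a zero-error wiretap code of blocklength $2K-2$, but no deterministic one of blocklength below $2^K\ln2$. On these channels, deterministic encoding also makes the growth rate of the eavesdropper's uncertainty exponentially small in $K$.
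\end{abstract}

\section{Introduction}

The encoder of a stochastic wiretap channel needs randomness in general \cite{CK}, and the rate it can achieve depends on how much randomness it has \cite{WO}. Wiese, Johansson, Oechtering, Papadimitratos, Sandberg and Skoglund \cite{W16} introduced a nonstochastic counterpart of this channel, the \textit{uncertain wiretap channel}, building on Nair's uncertain channels \cite{Nair}. Here the receiver has to decode without error, and the eavesdropper must never be certain of the message. Their purpose was the secure estimation of an unstable system, where the blocklength of a code is the delay of the estimator.

The part of the stochastic encoder is played in \cite{W16} by an \textit{uncertain encoder}, which may choose among several codewords for each message. An example at blocklength 1 shows that this can increase the number of messages. In the journal version, the attainment of capacity is given as the main reason for admitting such encoders \cite[Section III-A]{W19}. It is also proved there that the zero-error secrecy capacity is either zero or the zero-error capacity of the receiver's channel. Deterministic encoders are known to suffice if the receiver's channel is perfect \cite[Theorem 2]{W16}, for the simple reason that every codeword can then be made a message of its own.

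In this paper we ask what the uncertainty of the encoder is worth on a general finite channel. We show that it is worth nothing in rate, but that it can be worth an exponential factor in delay. Every channel with a wiretap code has a deterministic wiretap code whose blocklength is at most exponential in a polynomial of the input alphabet size. Conversely, there are channels on which uncertain encoders succeed at a blocklength linear in the alphabet size, while deterministic encoders need an exponential one. We know of no earlier bound of either kind for general receiver channels. The examples in \cite{W16,W19} show that the shortest wiretap code can have blocklength 2. A comparable effect, that one bit may need several channel uses, occurs for zero-error feedback codes over channels with states \cite{BL}.

The difficulty is that one cannot simply select codewords from a given code. Deleting a codeword may expose another one to the eavesdropper, and keeping two confusable codewords forces them to carry the same message. We therefore extract from the given code only an ordering of some input letters and build a new code from it. Its codewords form a closed system in which every eavesdropper output leads from one codeword to another. Changes which the receiver cannot see are recorded in a part of the word which it can read.

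Several ideas come from elsewhere. The step from one short wiretap code to capacity is the prefix argument of \cite[Theorem 1]{W19}. The ordering of letters extends the elimination procedure of \cite[Theorem 2]{W16}, and it is found by the usual attractor computation for B\"uchi games \cite{GTW}. Recording many bits by changing few positions is the principle of write-once memories \cite{RS}. Keeping a journal of changes, with occasional checkpoints and reclamation of space, is familiar from log-structured storage \cite{RO}. We also use Gilbert's bound \cite{Gil} and, for the lower bound, a Kraft-type inequality. All facts of this kind which we need are proved below.

\textit{Outline:} Section 2 gives the definitions, Section 3 states the results, and Section 4 proves them.

\section{Model}

\subsection{Uncertain Wiretap Channels}

All alphabets are finite, logarithms are binary, and $[n]:=\{1,\ldots,n\}$. An \textit{uncertain channel} $\mbf T$ assigns to each input letter $a$ a nonempty set $\mbf T(a)$ of output letters. A word $x=(x_1,\ldots,x_n)$ \textit{generates} the words in $\mbf T^n(x):=\mbf T(x_1)\times\cdots\times\mbf T(x_n)$. An \textit{uncertain wiretap channel} $(\mbf T_B,\mbf T_C)$ consists of a channel $\mbf T_B$ from $\mbf A$ to $\mbf B$, leading to the receiver, and a channel $\mbf T_C$ from $\mbf A$ to $\mbf C$, leading to the eavesdropper.

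Two letters $a,a'\in\mbf A$ are \textit{distinguishable}, written $a\perp a'$, if $\mbf T_B(a)\cap\mbf T_B(a')=\varnothing$. Two words $x,x'\in\mbf A^n$ are distinguishable if $x_t\perp x'_t$ for some $t$, which is equivalent to $\mbf T_B^n(x)\cap\mbf T_B^n(x')=\varnothing$. Letters or words which are not distinguishable are \textit{confusable}. In particular, every word is confusable with itself.

\subsection{Uncertain and Deterministic Encoders}

A \textit{zero-error $(M,n)$-code} $\mbf F$ consists of nonempty sets $\mbf F(1),\ldots,\mbf F(M)\subset\mbf A^n$ such that words from different sets are distinguishable. Let $N_{\mbf T_B}(n)$ be the largest $M$ for which such a code exists. By Fekete's lemma, the zero-error capacity \cite{Sha} is
\[
	C_0(\mbf T_B):=\sup_n\frac{\log N_{\mbf T_B}(n)}{n}=\lim_{n\rightarrow\infty}\frac{\log N_{\mbf T_B}(n)}{n}.
\]
For $c\in\mbf C^n$ let $\mc M(c)$ be the set of messages $m$ such that some word of $\mbf F(m)$ generates $c$. As in \cite{W19}, the eavesdropper's uncertainty is measured by
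\[
	\gamma(\mbf F):=\min\{\abs{\mc M(c)}:c\in\mbf C^n,\ \mc M(c)\neq\varnothing\}.
\]
A zero-error code with $\gamma(\mbf F)\geq2$ is a \textit{wiretap code}. The \textit{zero-error secrecy capacity} $C_0(\mbf T_B,\mbf T_C)$ is the supremum of the rates $(\log M)/n$ of all wiretap codes, and it is zero if there are none.

A code is \textit{deterministic} if $\abs{\mbf F(m)}=1$ for all $m$. Such codes are called singleton codes in \cite{W19}. Thus a deterministic wiretap code is a nonempty set $S\subset\mbf A^n$ of pairwise distinguishable words such that no $c\in\mbf C^n$ is generated by exactly one word of $S$. Restricting the supremum to these codes defines $C_0^{\det}(\mbf T_B,\mbf T_C)$. Clearly,
\begin{equation}\label{eq:trivial}
	C_0^{\det}(\mbf T_B,\mbf T_C)\leq C_0(\mbf T_B,\mbf T_C)\leq C_0(\mbf T_B).
\end{equation}

\section{Results}

\subsection{Main Results}

\begin{theorem}\label{thm:cap}
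	Every finite uncertain wiretap channel satisfies
	\[
		C_0^{\det}(\mbf T_B,\mbf T_C)=C_0(\mbf T_B,\mbf T_C).
	\]
\end{theorem}

The essential point is the existence of a single deterministic wiretap code. We prove this together with a bound on its length.

\begin{theorem}\label{thm:upper}
	There is an absolute constant $\kappa$ with the following property. If a finite uncertain wiretap channel with input alphabet $\mbf A$ has a wiretap code of some blocklength, then it has a deterministic wiretap code of blocklength at most $2^{\kappa\abs{\mbf A}^2\log\abs{\mbf A}}$.
\end{theorem}

The bound depends neither on the output alphabets nor on the length of the given code. The next theorem shows that it cannot be replaced by a subexponential one, even if a short code with an uncertain encoder is available.

\begin{theorem}\label{thm:lower}
	For every integer $K\geq3$ there is a finite uncertain wiretap channel with $\abs{\mbf A}=8K$ such that
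	\begin{enumerate}[label=(\roman*)]
		\item there exists a wiretap code of blocklength $2K-2$;
		\item every deterministic zero-error code $\mbf F$ of blocklength $n$ satisfies $\gamma(\mbf F)\leq(1+2^{-K})^n$.
	\end{enumerate}
	In particular, every deterministic wiretap code for this channel has blocklength at least $2^K\ln2$.
\end{theorem}

Theorem \ref{thm:lower} also separates the two kinds of encoders at large blocklengths. Concatenating the code in (i) with itself gives arbitrarily long codes with $n^{-1}\log\gamma\geq1/(2K-2)$. By (ii), deterministic codes always have $n^{-1}\log\gamma\leq2^{-K}\log e$. So Theorem \ref{thm:cap} does not extend from the message rate to the growth rate of the eavesdropper's uncertainty.

We do not determine the order of the worst-case exponent between $\abs{\mbf A}$ and $\abs{\mbf A}^2\log\abs{\mbf A}$. Nor do we decide whether uncertain encoders can need exponential blocklength as well.

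\begin{example}
	On a particular channel, deterministic encoding may be cheap. In \cite[Example 1]{W16}, the distinguishable pairs are $a_1\perp a_3$, $a_1\perp a_4$ and $a_2\perp a_4$, and
	\[
		\mbf T_C(a_1)=\{c_1\},\qquad\mbf T_C(a_2)=\mbf T_C(a_3)=\{c_1,c_2\},\qquad\mbf T_C(a_4)=\{c_2\}.
	\]
	This channel has no wiretap code of blocklength 1. The words $(a_3,a_1)$, $(a_4,a_3)$, $(a_2,a_4)$, $(a_1,a_2)$ are pairwise distinguishable, and each element of $\mbf C^2$ is generated by exactly two of them. Contrary to a remark in \cite{W16}, a wiretap $(4,2)$-code therefore needs no uncertain encoder here.
\end{example}

\subsection{The Divergence Coefficient}

A further code parameter enters the estimation schemes of \cite{W16}. For a wiretap $(M,n)$-code put
\[
	L:=\min\{\max\mc M(c)-\min\mc M(c)+1:\mc M(c)\neq\varnothing\},
\]
and let $\Delta_{(\mbf T_B,\mbf T_C)}(n)$ be the largest value of $(L-1)/(M-1)$ at blocklength $n$. The lower bound on the eavesdropper's estimation error in \cite[Lemma 2]{W16} is proportional to the supremum of these values. In this respect, too, uncertain encoders have no asymptotic advantage.

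\begin{cor}\label{cor:div}
	If a finite uncertain wiretap channel has $C_0(\mbf T_B,\mbf T_C)>0$, then for every $\varepsilon>0$ it has a deterministic wiretap code of rate at least $C_0(\mbf T_B)-\varepsilon$ with $(L-1)/(M-1)\geq1-\varepsilon$. In particular, $\sup_n\Delta_{(\mbf T_B,\mbf T_C)}(n)=1$.
\end{cor}

\subsection{Admissible Sets}

We pass from uncertain to deterministic encoders through a property of single letters. A nonempty, linearly ordered set $\mbf W\subset\mbf A$ is \textit{admissible} if for all $a\in\mbf W$ and $c\in\mbf T_C(a)$ there is a $b\in\mbf W$ with
\begin{equation}\label{eq:adm}
	c\in\mbf T_C(b)\qquad\text{and}\qquad(b<a\ \text{ or }\ b\perp a).
\end{equation}

\begin{lem}\label{lem:nec}
	If there is a wiretap code, then there is an admissible set.
\end{lem}

\begin{lem}\label{lem:suff}
	Let $Q$ be a power of two with $Q\geq\max\{\abs{\mbf A},2^{15}\}$. If there is an admissible set, then there is a deterministic wiretap code of blocklength at most $2^{1440Q^2\log Q}$.
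\end{lem}

The two lemmas incidentally characterize the positivity of $C_0(\mbf T_B,\mbf T_C)$, a problem posed in \cite{W19}. The main work lies in Lemma \ref{lem:suff}.

The idea of its proof is as follows. By \eqref{eq:adm}, an eavesdropper output allows each letter of a codeword to be moved either upwards, which the receiver sees, or downwards, which it may not see. For each letter $i$ we build a code whose words consist mostly of $i$'s. Upward moves are used to record what happens at the few other positions. The positions used for recording must later be brought down again, with the help of the codes for the larger letters, and this has to be recorded in turn. The process can sustain itself because choosing one of $2^\Lambda$ places conveys $\Lambda$ bits at the price of only two upward moves. This is also the source of the exponential length.

\section{Proofs}

Subsection \ref{sub:nec} proves Lemma \ref{lem:nec}. Lemma \ref{lem:suff} occupies Subsections \ref{sub:prelim}--\ref{sub:resp}, which set up an induction, define the code, and verify its closure property. Theorems \ref{thm:cap} and \ref{thm:upper} and Corollary \ref{cor:div} are derived in Subsection \ref{sub:main}. The proof of Theorem \ref{thm:lower} in Subsection \ref{sub:lower} is independent of the rest.

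\subsection{Proof of Lemma \ref{lem:nec}}\label{sub:nec}

Assume that there is no admissible set. Given a nonempty $\mbf V\subset\mbf A$, list letters of $\mbf V$ one after the other as long as possible, by the following rule. A new letter $a$ may be appended if each $c\in\mbf T_C(a)$ is generated by some $b\in\mbf V$ which is already listed or satisfies $b\perp a$. If the list exhausted $\mbf V$, it would make $\mbf V$ admissible. Hence the set $Z(\mbf V)$ of unlisted letters is nonempty. Every $a\in Z(\mbf V)$ has an output $c(a)\in\mbf T_C(a)$ such that all $b\in\mbf V$ generating $c(a)$ lie in $Z(\mbf V)$ and are confusable with $a$.

Put $\mbf V_1:=\mbf A$ and $\mbf V_{r+1}:=\mbf V_r\setminus Z(\mbf V_r)$ until no letter is left. For $a\in Z(\mbf V_r)$ let $\rho(a):=r$, and choose $c(a)$ with respect to $\mbf V_r$. If $b\in\mbf A$ generates $c(a)$, then either $\rho(b)<\rho(a)$, or $\rho(b)=\rho(a)$ and $b$ is confusable with $a$.

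Now take any zero-error code and a codeword $x$ which minimizes $\sum_t\rho(x_t)$. Let $x'$ be a codeword generating $c:=(c(x_1),\ldots,c(x_n))$. Then $\rho(x'_t)\leq\rho(x_t)$ for all $t$, and minimality forces equality everywhere. So $x'$ is confusable with $x$ and belongs to the same message. Thus $\abs{\mc M(c)}=1$, and the code is not a wiretap code.\qed

\subsection{Proof of Lemma \ref{lem:suff}: Preliminaries}\label{sub:prelim}

Identify the admissible set with $\mbf W=[w]$ in its natural order, so that $w\leq Q$. Set
\[
	D:=Q^3,\qquad h:=Q^4,\qquad g:=6Dh,\qquad\beta:=9\log Q,\qquad\Lambda:=80\beta Q.
\]
Since $Q\geq2^{15}$, we have
\begin{equation}\label{eq:param}
	2\Lambda Q\leq D,\qquad gQ+1\leq2^\beta,\qquad2\beta+8\leq Q,\qquad4Qgh\leq2^\Lambda.
\end{equation}
All word lengths will be multiples of $g$. The positions of a word are divided into consecutive \textit{groups} of $g$ positions, and every group into $2h$ \textit{cells} of $3D$ positions. By \eqref{eq:param}, $\beta$ bits suffice to write either a position within a group together with a letter, or an end symbol.

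An \textit{offer} for $x\in\mbf W^n$ is a word $y\in\mbf W^n$ such that, for every $t$, we have $y_t<x_t$ or $y_t\perp x_t$. A \textit{response} to this offer is a word $z\neq x$ with $z_t\in\{x_t,y_t\}$ for all $t$. For $i\in\mbf W$, a \textit{level-$i$ code} is a nonempty set $S\subset\mbf W^n$ of pairwise distinguishable words with the following property. For every $x\in S$ and every offer for $x$, there are a response $z$ and a set $E\subset[n]$ such that
\begin{enumerate}[label=(L\arabic*)]
	\item $z_t<i$ for all $t\in E$;
	\item $E$ meets every group in no position or in at least $D$ positions;
	\item replacing $z_t$ by $i$ for all $t\in E$ turns $z$ into a word of $S$.
\end{enumerate}

A level-1 code $S$ is a deterministic wiretap code. Indeed, let $x\in S$ generate $c\in\mbf C^n$. By \eqref{eq:adm} there is an offer $y$ for $x$ which also generates $c$, and then so does every response. At level 1, (L1) forces $E=\varnothing$, so there is a response which is a second word of $S$. As $2\Lambda Q=1440Q^2\log Q$, Lemma \ref{lem:suff} follows from the next statement.

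\begin{lem}\label{lem:level}
	For every $i\in\mbf W$ there is a level-$i$ code $S_i$ of length $n_i\leq2^{2\Lambda(w-i+1)}$.
\end{lem}

We prove this by downward induction on $i$. If no letter $b>i$ satisfies $b\perp i$, then the single word $(i,\ldots,i)$ of length $g$ forms a level-$i$ code: every offer $y$ consists of letters below $i$, and we take $z=y$ and $E=[g]$. This covers $i=w$. From now on, fix an $i$ for which some $b>i$ satisfies $b\perp i$, and assume that $S_j$ has been constructed for all $j>i$.

We first prepare words of length $g$ which display one bit and can be updated. Two elementary facts are needed.

\begin{lem}\label{lem:tools}
	\begin{enumerate}[label=(\alph*)]
		\item If $p,d,\ell$ are positive integers with $\ell\geq2p+8d$, then there are $2^p$ binary words of length $\ell$ with pairwise Hamming distance greater than $2d$.
		\item The pairs of positions in a cell can be colored with the elements of $\mbf W$ in such a way that every set of $Q^2$ positions contains a pair of each color.
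	\end{enumerate}
\end{lem}

\begin{proof}
	(a) A Hamming ball of radius $2d$ has at most $4^{2d}\sum_r\binom{\ell}{r}4^{-r}=2^{4d}(5/4)^\ell$ elements. Greedy selection thus yields at least $(8/5)^\ell2^{-4d}\geq2^{\ell/2-4d}\geq2^p$ words.

	(b) An independent uniform coloring fails with probability at most
	\[
		Q\,(3Q^3)^{Q^2}\exp\left(-\binom{Q^2}{2}\frac1Q\right)\leq\exp\left(5Q^2\ln Q-\frac{Q^3}{4}\right)<1.\qedhere
	\]
\end{proof}

Fix such a coloring. A position carrying a letter below $i$ is a \textit{hole}. A cell is \textit{blank} if it contains no letter above $i$. It is \textit{marked} if exactly two of its positions carry letters above $i$, both letters equal the color of this pair of positions, and this color is distinguishable from $i$. Blank and marked cells may contain holes.

The \textit{hole pattern} of a word in $\mbf W^g$ is the list of its holes with their letters. There are at most $2^{\beta D}$ patterns with fewer than $D$ holes. Since $2\beta D+8D\leq h$, Lemma \ref{lem:tools}(a) lets us assign to these patterns binary \textit{headers} of length $h$ with pairwise distance greater than $2D$.

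A word in $\mbf W^g$ is \textit{sealed} if it has fewer than $D$ holes, each of its cells is blank or marked, and its first $h$ cells spell the header of its hole pattern (blank $=0$, marked $=1$). Its \textit{wear} is the number of marked cells among the last $h$ cells. Its \textit{bit} is the parity of its wear.

\begin{lem}\label{lem:sealed}
	Confusable sealed words are equal.
\end{lem}

\begin{proof}
	Let $u,u'$ be sealed and confusable. Every letter above $i$ in these words is distinguishable from $i$. So at a position which is a hole of neither word, both letters equal $i$ or both exceed $i$. Fewer than $2D$ cells contain a hole of $u$ or $u'$, and each other cell is marked in both words or blank in both. Hence the headers coincide, and so do the hole patterns. It follows that the same positions carry letters above $i$ in $u$ and $u'$. These letters are determined by the coloring.
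\end{proof}

\begin{lem}\label{lem:mark}
	Let $u\in\mbf W^g$ have fewer than $D$ holes. Let $y$ be an offer for $u$ such that $y_t<u_t=i$ holds at fewer than $D$ positions. Then every blank cell can be turned into a marked one by replacing $u_t$ with $y_t$ at two of its positions, neither of which is a hole.
\end{lem}

\begin{proof}
	At least $D=Q^3$ of the $3D$ positions of the cell satisfy $u_t=i<y_t$, and hence $y_t\perp i$. At least $Q^2$ of them have the same $y_t=b$. Among these there is a pair of color $b$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:suff}: The Code}\label{sub:code}

Put
\[
	P:=2\sum_{j>i}n_j,\qquad G:=Ph2^\Lambda,\qquad k:=\frac{Ph}{4}.
\]
The words of $S_i$ will consist of $Ph$ \textit{directory groups} and $G$ \textit{journal groups}. By \eqref{eq:param} and the induction hypothesis,
\[
	n_i=gPh(1+2^\Lambda)\leq4Qgh\,2^\Lambda\,2^{2\Lambda(w-i)}\leq2^{2\Lambda(w-i+1)},
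\]
as required. In particular $n_j\leq2^D$ for all $j\geq i$. Thus a position, the index of a group, or a number of groups in any of these codes can be written with $D$ bits.

In each word, a set $\mc U$ of at most $3P$ groups will be \textit{open}. The others are \textit{closed} and will carry sealed words, so that they have a wear and a bit. There are at most $2^{3PD}$ choices of $\mc U$, and $6PD+24P\leq Ph$. By Lemma \ref{lem:tools}(a) we can assign to each $\mc U$ a binary word $\chi(\mc U)$, indexed by the directory groups, such that these words have pairwise distance greater than $6P$.

\paragraph{Inventories.} The open groups hold one word of each $S_j$ with $j>i$. The locations of these words are given by injective maps $\pi_j$ from $[n_j]$ to the positions of the open groups, with pairwise disjoint images. A position of an open group outside all these images is \textit{free}. An \textit{inventory} for $\mc U$ consists of the family $\pi=(\pi_j)_{j>i}$ and the letters $x_t$ at the free positions. It does not include the letters in the images of the $\pi_j$. Its \textit{potential} is
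\[
	\Psi:=\sum_{t\text{ free}}\max\{x_t-i,0\}.
\]

An \textit{exit} is a triple $(j,E',v)$, where $j>i$, the set $E'\subset[n_j]$ is nonempty and satisfies (L2), and $v=(v_t)_{t\in E'}$ consists of letters below $j$. If at least $n_j$ free positions carry the letter $j$, the exit \textit{updates} the inventory in two steps.
\begin{enumerate}[label=(U\arabic*)]
	\item For each $t\in E'$, the position $\pi_j(t)$ becomes free with letter $v_t$. Then $\pi_j$ is redefined on $E'$, in increasing order, by the first $\abs{E'}$ of the positions which were free and carried $j$.
	\item In every open group which now has at least $D$ free holes, the letters at all free holes are replaced by $i$.
\end{enumerate}
Step (U1) replaces $\abs{E'}$ terms $j-i$ of the potential by terms which are at most $j-i-1$. Step (U2) leaves it unchanged. Hence
\begin{equation}\label{eq:drop}
	\text{an update decreases $\Psi$ by at least $\abs{E'}$.}
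\end{equation}

\paragraph{Records.} Inventories and exits are written as binary strings. The \textit{snapshot} of an inventory lists the $P/2$ values of the maps $\pi_j$, with $D$ bits each. For each open group it then lists the free positions whose letter is not $i$, together with their letters, followed by an end symbol. Each such item takes $\beta$ bits. The \textit{report} of an exit gives $j$ in $\beta$ bits and the number of groups met by $E'$ in $D$ bits. For each of these groups it then gives the index in $D$ bits, followed by the items $(t,v_t)$ and an end symbol in $\beta$ bits each. Every snapshot and every report is padded with zeros to a multiple of $\Lambda$ bits.

Since $\beta,\Lambda\leq D\leq\abs{E'}$ and $E'$ meets at most $\abs{E'}/D$ groups, a report has length at most
\begin{equation}\label{eq:report}
	\beta+D+\frac{\abs{E'}}{D}(D+\beta)+\beta\abs{E'}+\Lambda\leq(\beta+5)\abs{E'}\leq2\beta\abs{E'}.
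\end{equation}
If at most $10Ph$ free positions carry a letter other than $i$, the snapshot has length at most
\begin{equation}\label{eq:snap}
	\frac{PD}{2}+\beta(10Ph+3P)+\Lambda\leq12\beta Ph.
\end{equation}

A \textit{record} $R$ is a snapshot followed by a possibly empty sequence of reports, each of which defines an update of the inventory reached before it. We say that $R$ \textit{describes} the inventory reached at the end. Given $\mc U$, the string $R$ can be parsed in only one way, so it describes only one inventory.

\paragraph{States.} A \textit{state} is a tuple $(x,\mc U,\pi,R)$ with $x\in\mbf W^{n_i}$ and $\abs{\mc U}\leq3P$ which satisfies the following five conditions.
\begin{enumerate}[label=(S\arabic*)]
	\item Every closed group carries a sealed word. Every open group has fewer than $D$ free holes. For every $j>i$, the word $x\circ\pi_j:=(x_{\pi_j(t)})_{t\in[n_j]}$ belongs to $S_j$.
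	\item The bit of each closed directory group equals the corresponding entry of $\chi(\mc U)$. For $0\leq r\leq h$, at most $(h-r)P$ closed directory groups have wear greater than $r$.
	\item The record $R$ describes the inventory given by $\pi$ and $x$, and its length satisfies $\abs R+2\beta\Psi\leq k\Lambda$.
	\item The sum $\omega$ of the wears of the closed journal groups, each rounded down to an even number, is at most $Gh/2$.
\end{enumerate}
Call a closed journal group \textit{usable} if its wear is less than $h$. As $h$ is even, (S4) implies that at least $G/2-3P\geq G/4=k2^\Lambda$ groups are usable. Divide the first $k2^\Lambda$ of them, in increasing order, into $k$ \textit{slots}. Index the groups of each slot by $\{0,1\}^\Lambda$. Cut $R$ into pieces $R_1,\ldots,R_l$ of $\Lambda$ bits, where $l\leq k$ by (S3).
\begin{enumerate}[label=(S\arabic*),start=5]
	\item For $1\leq s\leq l$, the group with index $R_s$ in slot $s$ has bit 1. All other closed journal groups have bit 0.
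\end{enumerate}
We define $S_i$ as the set of all words $x$ which occur in a state.

This set is nonempty. Open $P$ journal groups, choose any $\pi$, and place a word of $S_j$ on the image of each $\pi_j$. Put the letter $i$ at all free positions, and let $R$ be the snapshot of this inventory. Then (S3) follows from \eqref{eq:snap} and $\Psi=0$. Fill the closed groups with sealed words without holes, of wear 0 or 1 as demanded by (S2) and (S5). Such words exist because some $b>i$ satisfies $b\perp i$ and occurs as a color.

\begin{lem}\label{lem:dist}
	If $(x,\mc U,\pi,R)$ and $(x',\mc U',\pi',R')$ are states and $x,x'$ are confusable, then $\mc U=\mc U'$ and $x=x'$.
\end{lem}

\begin{proof}
	By Lemma \ref{lem:sealed}, $x$ and $x'$ agree on all groups outside $\mc U\cup\mc U'$. By (S2), the words $\chi(\mc U)$ and $\chi(\mc U')$ differ in at most $6P$ entries, so $\mc U=\mc U'$. Now $x$ and $x'$ agree on all closed groups. They therefore have the same slots, and (S5) gives $R=R'$. By (S3), $\pi=\pi'$ and the words agree at the free positions. Finally, $x\circ\pi_j$ and $x'\circ\pi_j$ are confusable words of $S_j$ and hence equal.
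\end{proof}

Thus the words of $S_i$ are pairwise distinguishable.

\subsection{Proof of Lemma \ref{lem:suff}: Responses}\label{sub:resp}

Let $(x,\mc U,\pi,R)$ be a state and $y$ an offer for $x$. It remains to find a response $z$ and a set $E$ satisfying (L1)--(L3). We distinguish three cases.

\paragraph{Case 1: some group has at least $D$ positions with $y_t<x_t=i$.} Let $E$ be the set of these positions in one such group. Put $z_t=y_t$ on $E$ and $z_t=x_t$ elsewhere. The replacement in (L3) restores $x$, so all conditions hold.

\medskip
In the remaining cases we assume that Case 1 does not apply. By Lemma \ref{lem:mark}, a response can then mark any collection of blank cells in groups with fewer than $D$ holes, without changing the hole patterns.

\paragraph{Case 2: for some $j>i$, at least $n_j$ free positions carry $j$.} The word $y\circ\pi_j$ is an offer for $x\circ\pi_j\in S_j$. Let $z'$ and $E'$ be a response and a set provided by the level-$j$ code $S_j$. Define $z$ on the image of $\pi_j$ by $z\circ\pi_j=z'$. This ensures $z\neq x$.

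If $E'=\varnothing$, let $z$ agree with $x$ elsewhere. Then $z'\in S_j$ and the inventory is unchanged. So $(z,\mc U,\pi,R)$ is a state, and we take $E=\varnothing$.

If $E'\neq\varnothing$, then $(j,E',z'\rvert_{E'})$ is an exit. Update the inventory by it, obtaining new maps $\tilde\pi$, and append its report to $R$, obtaining $\tilde R$. By \eqref{eq:drop} and \eqref{eq:report}, the quantity $\abs R+2\beta\Psi$ does not increase. In particular, the new pieces of the record fit into the unused slots. For each new piece, mark one of the last $h$ cells of the group designated by (S5). This group had even wear less than $h$, so it has such a blank cell and remains usable. Hence the slots and $\omega$ are unchanged. At all other positions let $z$ agree with $x$.

Let $E$ be the set of free holes whose letters are replaced in (U2). It satisfies (L1) and (L2). Let $\tilde x$ arise from $z$ by writing $i$ on $E$. The word $\tilde x\circ\tilde\pi_j$ equals $z'$ with the letters on $E'$ replaced by $j$, so it belongs to $S_j$. The words on the images of the other maps are unchanged. By (U2), every open group has fewer than $D$ free holes. This proves (S1). The closed directory groups are untouched, and (S3)--(S5) hold by the preceding paragraph. Thus $(\tilde x,\mc U,\tilde\pi,\tilde R)$ is a state, which gives (L3).

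\paragraph{Case 3: for every $j>i$, fewer than $n_j$ free positions carry $j$.} In this case we change the open groups and start a new record. Call a position of an open group \textit{busy} if it is not free or carries a letter above $i$. There are at most $2\sum_{j>i}n_j=P$ busy positions. Let $\tilde{\mc U}$ consist of
\begin{itemize}
	\item the open groups which contain a busy position,
	\item $P$ closed directory groups of largest wear, and
	\item $P$ closed journal groups of largest wear.
\end{itemize}
Then $\abs{\tilde{\mc U}}\leq3P$ and $\tilde{\mc U}\neq\mc U$. We keep $\pi$ and all letters in the groups of $\tilde{\mc U}$. This defines the new inventory, and we let $\tilde R$ be its snapshot. The response $z$ is obtained from $x$ by marking cells outside $\tilde{\mc U}$, as we now specify.

\textit{Condition (S1).} A group in $\mc U\setminus\tilde{\mc U}$ has only blank cells and fewer than $D$ holes. Mark its first $h$ cells according to the header of its hole pattern. It is then sealed, with wear 0. The newly opened groups were sealed before, so they have fewer than $D$ holes.

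\textit{Condition (S2).} At most $P$ closed directory groups had wear $h$, and all of them have been opened. So we can raise the wear of any group that is now a closed directory group by one. Do so wherever its bit disagrees with $\chi(\tilde{\mc U})$. Let $1\leq r\leq h$. A closed directory group which ends with wear greater than $r$ was closed before, had wear greater than $r-1$, and was not among the $P$ groups of largest wear. There are at most $(h-r+1)P-P=(h-r)P$ such groups. For $r=0$ the bound is trivial.

\textit{Condition (S3).} A sealed word has at most $4h$ letters above $i$. In the new inventory, therefore, at most $P+2P\cdot4h\leq9Ph$ free positions carry a letter above $i$. There are at most $3PD\leq Ph$ free holes. By \eqref{eq:snap}, the new record and the new potential $\tilde\Psi$ satisfy
\[
	\abs{\tilde R}+2\beta\tilde\Psi\leq12\beta Ph+18\beta PhQ\leq20\beta PhQ=k\Lambda.
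\]

\textit{Conditions (S4) and (S5).} In $x$, at most $k$ closed journal groups have odd wear, so the total wear of the closed journal groups is at most $Gh/2+k$. Opening the $P$ groups of largest wear removes at least the fraction $P/G$ of this total. Raise by one the wear of every remaining closed journal group whose wear is odd. This is possible because $h$ is even. The newly closed journal groups have wear 0. Now all bits in the journal are 0, and the total wear is at most
\[
	\left(1-\frac PG\right)\left(\frac{Gh}{2}+k\right)+k\leq\frac{Gh}{2}-\frac{Ph}{2}+2k=\frac{Gh}{2}.
\]
So (S4) holds, and the new slots are defined. Write $\tilde R$ into them by raising the wear of one group per piece, as prescribed by (S5). As in Case 2, this changes neither the slots nor $\omega$.

All these operations mark distinct blank cells of $x$ in groups with fewer than $D$ holes. Hence they can be carried out together, with $z_t\in\{x_t,y_t\}$ for all $t$. We have shown that $(z,\tilde{\mc U},\pi,\tilde R)$ is a state. Since $\tilde{\mc U}\neq\mc U$, Lemma \ref{lem:dist} gives $z\neq x$. So $z$ is a response, and we take $E=\varnothing$.

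\medskip
Thus $S_i$ is a level-$i$ code. This proves Lemma \ref{lem:level} and with it Lemma \ref{lem:suff}.\qed

\subsection{Proofs of Theorems \ref{thm:cap} and \ref{thm:upper} and Corollary \ref{cor:div}}\label{sub:main}

A channel with a wiretap code has $\abs{\mbf A}\geq2$, and $Q$ in Lemma \ref{lem:suff} can be chosen with $Q\leq2^{15}\abs{\mbf A}$. So Theorem \ref{thm:upper} follows from Lemmas \ref{lem:nec} and \ref{lem:suff}.

If there is no wiretap code, both capacities in Theorem \ref{thm:cap} are zero. Otherwise, Theorem \ref{thm:upper} provides a deterministic wiretap code $S\subset\mbf A^n$. For $r\geq1$, let $Y_r$ be a set of $N_{\mbf T_B}(r^2)$ pairwise distinguishable words of length $r^2$. The words of the Cartesian product $S^r\times Y_r$ are pairwise distinguishable. An eavesdropper output which is generated by one of them is generated by at least $2^r$ of them. Hence $S^r\times Y_r$ is a deterministic wiretap code, and its rate is at least
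\[
	\frac{\log N_{\mbf T_B}(r^2)}{rn+r^2}\longrightarrow C_0(\mbf T_B)\qquad(r\rightarrow\infty).
\]
Together with \eqref{eq:trivial}, this proves Theorem \ref{thm:cap}.

For Corollary \ref{cor:div}, let $0<\delta<1$ and label the $M$ words of $S^r\times Y_r$ by a uniformly random bijection with $[M]$. A fixed set of at least $2^r$ words avoids the smallest $\lceil\delta M\rceil$ labels with probability at most $(1-\delta)^{2^r}$. The same holds for the largest $\lceil\delta M\rceil$ labels. For large $r$,
\[
	2\abs{\mbf C}^{rn+r^2}(1-\delta)^{2^r}<1.
\]
So for some labelling, every nonempty $\mc M(c)$ contains one of the smallest and one of the largest $\lceil\delta M\rceil$ labels. Then
\[
	L-1\geq M+1-2\lceil\delta M\rceil\geq M-1-2\delta M\geq(1-4\delta)(M-1).
\]
Choosing $\delta\leq\varepsilon/4$ and $r$ large completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sub:lower}

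Let $\mbf A:=\{0,\ldots,K-1\}\times[4]\times\{0,1\}$. We call the three components of a letter its \textit{height}, \textit{tag} and \textit{sign}. Two letters are to be distinguishable precisely if
\begin{itemize}
	\item they have the same height and different signs, or
	\item one has height $0$ and the other has height $K-1$.
\end{itemize}
To realize this relation, let $\mbf B$ consist of the sets $\{a,a'\}$ with $a,a'$ confusable, including $a=a'$, and let $\mbf T_B(a)$ consist of those sets which contain $a$.

Let $\mbf C:=\mbf A\times[4]$. If $a$ has height $\ell$, the output $(a,o)$ is generated by exactly three letters:
\begin{equation}\label{eq:three}
	a,\qquad(\ell+1,o,0),\qquad(\ell+1,o,1),
\end{equation}
where $\ell+1$ is taken modulo $K$.

\paragraph{Proof of (i).} Let $n:=2K-2$ and index the positions by $\mbb Z_n$. Define $p$ on $\mbb Z_n$ by $p(r)=r$ for $1\leq r\leq K-1$ and $p(r)=0$ for $K\leq r\leq2K-2$. Then $p(r+1)$ equals either $p(r)$ or $p(r)+1$ modulo $K$. The messages are the pairs $(\tau,s)\in\mbb Z_n\times\{0,1\}^n$. The set $\mbf F(\tau,s)$ consists of all words whose $t$-th letter has height $p(\tau+t)$ and sign $s_t$ for every $t$. The tags are arbitrary.

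Words of two messages with the same $\tau$ are distinguishable by their signs. If $\tau\neq\tau'$, we may assume that $\tau'=\tau+d$ with $1\leq d\leq K-1$. At position $t=K-1-\tau$ the two heights are then $K-1$ and $0$. So $\mbf F$ is a zero-error code.

Let $x\in\mbf F(\tau,s)$ generate $c$, where $c_t=(a_t,o_t)$. If $a_t\neq x_t$ for some $t$, then $x_t$ is one of the last two letters in \eqref{eq:three}. Changing its sign gives a word of another message which generates $c$. Otherwise $a_t=x_t$ for all $t$. Replace $x_t$ by $(p(\tau+t+1),o_t,s_t)$ wherever $p(\tau+t+1)\neq p(\tau+t)$. This gives a word of $\mbf F(\tau+1,s)$ which generates $c$. Hence $\gamma(\mbf F)\geq2$.

\paragraph{Proof of (ii).} Now let $n$ be arbitrary, and let $S\subset\mbf A^n$ be a nonempty set of pairwise distinguishable words. Choose $x\in S$ with the smallest sum of heights. Let $o_1,\ldots,o_n$ be independent and uniform on $[4]$. The word $x$ always generates the random output
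\[
	c:=((x_1,o_1),\ldots,(x_n,o_n)).
\]
Let $S'$ be the set of words in $S$ which generate $c$ with positive probability. For $x'\in S'$ put
\[
	I(x'):=\{t:x'_t\neq x_t\},\qquad J(x'):=\{t\in I(x'):x_t\text{ has height }K-1\}.
\]
By \eqref{eq:three}, $x'$ generates $c$ with probability $4^{-\abs{I(x')}}$. Its sum of heights exceeds that of $x$ by $\abs{I(x')}-K\abs{J(x')}$, so the choice of $x$ gives
\begin{equation}\label{eq:height}
	\abs{I(x')}\geq K\abs{J(x')}.
\end{equation}

Fix $J\subset[n]$, and let $x',x''\in S'$ be different words with $J(x')=J(x'')=J$. There is a position $t$ with $x'_t\perp x''_t$. It lies in at least one of $I(x')$ and $I(x'')$. If it lay in only one, then $t\notin J$, and the two heights would be $\ell$ and $\ell+1$ for some $0\leq\ell\leq K-2$. As $K\geq3$, such letters are confusable. Hence $t\in I(x')\cap I(x'')$. The two letters then have the same height, so their signs differ.

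It follows that the subcubes
\[
	\{s\in\{0,1\}^n:s_t\text{ is the sign of }x'_t\text{ for all }t\in I(x')\},\qquad x'\in S',\ J(x')=J,
\]
are pairwise disjoint. Comparing volumes gives $\sum_{x':J(x')=J}2^{-\abs{I(x')}}\leq1$. With \eqref{eq:height}, the expected number of words of $S$ which generate $c$ is therefore
\[
	\sum_{J\subset[n]}\ \sum_{x'\in S':J(x')=J}4^{-\abs{I(x')}}\leq\sum_{J\subset[n]}2^{-K\abs J}=(1+2^{-K})^n.
\]
Some output of $x$ is generated by at most this many words, which proves (ii). Finally, $\gamma\geq2$ requires $2\leq(1+2^{-K})^n\leq\exp(n2^{-K})$, and hence $n\geq2^K\ln2$.\qed

\end{document}
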